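# Disturbance Decoupling Over Networks: A Short Proof of the Node-Set Conditions and of Their Min-Cut Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear networks whose disturbances, targets, inputs and outputs sit on individual nodes, Lebon and Altafini gave graphical sufficient conditions for disturbance decoupling by state, output and dynamical feedback. They also used minimum cuts to meet such conditions with the fewest nodes. We give one elementary proof for all three feedback types. A reachability lemma yields the graphical conditions, a subtraction verifies the feedback law, and a node-by-node count shows that a minimum cut is optimal. As in the original work, optimality is among the placements that satisfy the graphical conditions, and stability is not required.

## I. Introduction

The Disturbance Decoupling Problem (DDP) asks for a feedback under which certain target variables do not depend on an unknown input. Its classical solution uses controlled and conditioned invariant subspaces [5], [6]. On a network, one can work with sets of nodes instead. Lebon and Altafini [1] do so for state feedback (DDPSF), static output feedback (DDPOF) and dynamical feedback (DDPDF).

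Their main result has two parts. First, for each feedback type, a condition on invariant node sets is equivalent to a condition on the paths from disturbances to targets, and it guarantees decoupling [1, Thms. 2–4]. Second, the smallest placements satisfying these conditions are boundaries of invariant sets, and for state feedback a minimum cut computes one [1, Thms. 5–8]. These parts are Theorems 1 and 2 below, where the min-cut statement covers all three feedback types.

The proofs in [1] follow two set recursions step by step and analyze how different paths can intersect. Output feedback is deduced from dynamical feedback through a further nested recursion. Decoupling is then obtained by passing to subspaces and invoking the classical solvability theorems.

We avoid these steps by working with a pair of nested node sets that separates the disturbances from the targets. The three path conditions become instances of one lemma about such pairs. A pair splits the state into three blocks, from which the controller can be read off. Finally, the size of the boundary of a pair is the least capacity of a cut that induces it. The only outside result we use is the Ford–Fulkerson algorithm, and only for the running time.

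*Literature review.* Invariant node sets, their recursions and their use for decoupling go back to Conte, Perdon, Zattoni and Moog [4]. The later papers [2], [3] take their solvability conditions from [1].

Lebon, de Vlas, Fichte and Altafini [2] found the min-cut algorithm for output feedback, together with the running-time estimate used here. Our network for that case becomes theirs when two copies of each node are merged, and one inequality in our Lemma 2 corresponds to their Lemma 2. They prove the converse through the path condition, whereas our count gives both directions at once. A polynomial algorithm for dynamical feedback is announced in [1], although the version we consulted spells out only the state-feedback one. We give a construction and a proof, without claiming priority for that result.

Reachable sets and node splitting are standard tools from network flows [8], and charging a whole group of edges through auxiliary nodes is familiar from Lawler's hypergraph cuts [9]. Our controller is Schumacher's reduced-order compensator [7], whose node form appears in [1, Thm. 12]. The contribution of this paper is the shorter, common proof.

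Section II fixes the setting. Sections III and IV state the two theorems, Section V gives the controller, and Section VI an example. All proofs are in the Appendices.

## II. Invariant Sets of Nodes

### A. Notation

A matrix $A\in\mathbb R^{n\times n}$ defines a digraph on $\mathcal V=\{1,\dots,n\}$. Its edge set $\mathcal E$ contains $(i,j)$, with tail $i$ and head $j$, exactly when $A_{ji}\ne0$. Put $q=|\mathcal E|$. Paths are directed, have distinct nodes, and may have length zero.

An edge *leaves* $\mathcal W\subseteq\mathcal V$ if its tail is in $\mathcal W$ and its head is not. The tails of these edges form the in-boundary $\partial_-\mathcal W$, and their heads form the out-boundary $\partial_+\mathcal W$. We identify $\mathcal W$ with the span of the coordinate vectors $e_i$, $i\in\mathcal W$.

### B. The networked system

Let $\mathcal B,\mathcal C,\mathcal D,\mathcal T\subseteq\mathcal V$ be the input, output, disturbance and target nodes. Consider
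$$
\dot x=Ax+Bu+Dw,\qquad y=Cx,\qquad z=Tx, \tag{1}
$$
where the columns of $B,C^\top,D,T^\top$ are the coordinate vectors of the respective sets. For state feedback we put $\mathcal C=\mathcal V$. We keep the standing assumption of [1].

**Assumption 1.** $\mathcal D\cap\mathcal T=\emptyset$ and $\mathcal D\cap\mathcal B=\emptyset$. For output and dynamical feedback, also $\mathcal T\cap\mathcal C=\emptyset$.

### C. Controlled and conditioned invariance

A node set $\mathcal Z$ is *controlled invariant* if $A\mathcal Z\subseteq\mathcal Z+\operatorname{Im}B$. A node set $\mathcal S$ is *conditioned invariant* if $A(\mathcal S\setminus\mathcal C)\subseteq\mathcal S$. The support of $Ae_i$ is the set of out-neighbors of $i$, so these two properties say, respectively,
$$
\partial_+\mathcal Z\subseteq\mathcal B,\qquad \partial_-\mathcal S\subseteq\mathcal C. \tag{2}
$$

Following [1], [4], define two sets by repeating the following steps until nothing changes.

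- For $\mathcal Z^\circ$, start from $\mathcal V\setminus\mathcal T$. Delete every node having an out-neighbor that is neither in the current set nor in $\mathcal B$.
- For $\mathcal S^\circ$, start from $\mathcal D$. Add the out-neighbors of every current node that is not in $\mathcal C$.

**Proposition 1.** *$\mathcal Z^\circ$ is the largest controlled invariant node set inside $\mathcal V\setminus\mathcal T$, and $\mathcal S^\circ$ is the smallest conditioned invariant node set containing $\mathcal D$, both with respect to inclusion.*

## III. Disturbance Decoupling: Formulation and Solution

The DDP is solved if, in closed loop, $z$ does not depend on $w$ for any initial state. The permitted feedback laws are $u=-Fx$ for the DDPSF, $u=-Gy$ for the DDPOF, and
$$
\dot\xi=K\xi+Ly,\qquad u=-M\xi-Gy \tag{3}
$$
for the DDPDF.

**Theorem 1 (Solvability).** *Under Assumption 1, conditions (a) and (b) in each row below are equivalent. Either one implies that the problem in that row is solvable for (1).*

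| | (a) Node sets | (b) Every $\mathcal D$-to-$\mathcal T$ path contains |
|---|---|---|
| DDPSF | $\mathcal D\subseteq\mathcal Z^\circ$ | a node of $\mathcal B$ |
| DDPOF | some $\mathcal W$ with $\mathcal D\subseteq\mathcal W\subseteq\mathcal V\setminus\mathcal T$ is both controlled and conditioned invariant | an edge from $\mathcal C$ to $\mathcal B$ |
| DDPDF | $\mathcal S^\circ\subseteq\mathcal Z^\circ$ | a node of $\mathcal C$ strictly before a node of $\mathcal B$ |

To treat the rows together, call a pair of node sets $(\mathcal S,\mathcal Z)$ *admissible* if
$$
\mathcal D\subseteq\mathcal S\subseteq\mathcal Z\subseteq\mathcal V\setminus\mathcal T \tag{4}
$$
and, in the case of the DDPSF or the DDPOF, also $\mathcal S=\mathcal Z$. An admissible pair satisfying (2) is a *certificate* for $(\mathcal B,\mathcal C)$. By Proposition 1, condition (a) in each row says exactly that a certificate exists.

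All three equivalences come from the following fact.

**Lemma 1.** *For any $\mathcal E_1,\mathcal E_2\subseteq\mathcal E$, the following are equivalent:*

*(i) Some pair satisfying (4) has all edges leaving $\mathcal S$ in $\mathcal E_1$ and all edges leaving $\mathcal Z$ in $\mathcal E_2$.*

*(ii) Every $\mathcal D$-to-$\mathcal T$ path, with successive edges $\varepsilon_1,\dots,\varepsilon_k$, has $\varepsilon_r\in\mathcal E_1$ and $\varepsilon_s\in\mathcal E_2$ for some $r\le s$.*

## IV. Minimal Node Cardinality DDP

Now $A$ and disjoint sets $\mathcal D,\mathcal T$ are given, and we choose a *placement*. For the DDPSF this is a set $\mathcal B$, of cost $|\mathcal B|$. For the DDPOF and DDPDF it is a pair $(\mathcal B,\mathcal C)$, of cost $|\mathcal B|+|\mathcal C|$. Throughout this section and its proofs, references to $\mathcal C$ and $\partial_-\mathcal S$ are to be omitted for the DDPSF.

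A placement is *feasible* if it satisfies Assumption 1 and the relevant condition of Theorem 1. It is *optimal* if it has least cost among feasible placements. These are the optimization Problems 2A–2C of [1].

### A. The extended networks

Each network has a source $\sigma$ and a sink $\tau$. Every arc has infinite capacity unless stated otherwise.

- **DDPSF.** For each $i\in\mathcal V$, take two nodes $b_i,i''$ and an arc $b_i\to i''$, of capacity $1$ if $i\notin\mathcal D$. Add the arcs $i''\to b_j$ for $(i,j)\in\mathcal E$, the arcs $\sigma\to b_d$ for $d\in\mathcal D$, and the arcs $t''\to\tau$ for $t\in\mathcal T$.
- **DDPDF.** To the DDPSF network add, for each $i\in\mathcal V$, two nodes $i',c_i$, an arc $i'\to c_i$ of capacity $1$, and an arc $i'\to i''$. Add also $c_i\to j'$ for $(i,j)\in\mathcal E$, and $\sigma\to d'$ for $d\in\mathcal D$.
- **DDPOF.** To the DDPDF network add $i''\to i'$ for each $i\in\mathcal V$.

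A *cut* is a set $\mathcal X$ of nodes containing $\sigma$ but not $\tau$. Its capacity is the total capacity of the arcs leaving it. It *induces* the pair
$$
\mathcal S=\{i:i'\in\mathcal X\},\qquad \mathcal Z=\{i:i''\in\mathcal X\},
$$
where we set $\mathcal S=\mathcal Z$ for the DDPSF. It *selects* the placement
$$
\mathcal B=\{i: b_i\to i''\text{ leaves }\mathcal X\},\qquad
\mathcal C=\{i: i'\to c_i\text{ leaves }\mathcal X\}.
$$

*Remark 1.* For the DDPSF, selecting $\mathcal B$ from a minimum cut is Algorithms 1–3 of [1], with $b_i=v_i$ and $i''=v_{i+n}$. We attach the sink to $v_{t+n}$, as the proof of Theorem 6 in [1] does. The listing of Algorithm 2 attaches it to $v_t$. This must be a misprint, since a single edge from $\mathcal D$ to $\mathcal T$ would then leave no cut of finite capacity.

### B. Optimality

**Lemma 2.** *Every cut of finite capacity induces an admissible pair. For each admissible pair $(\mathcal S,\mathcal Z)$, the least capacity of a cut inducing it is $|\partial_+\mathcal Z|+|\partial_-\mathcal S|$. Every such cheapest cut selects $(\partial_+\mathcal Z,\partial_-\mathcal S)$.*

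**Theorem 2 (Optimal placement).** *Let $\mathcal D\cap\mathcal T=\emptyset$. For each of the three feedback types, with optimality as defined above:*

*(a) Every minimum cut of the extended network selects an optimal placement, whose cost is the capacity of the cut. Such a cut can be found in time $O(n(n+q))$.*

*(b) An optimal placement satisfies $\mathcal B=\partial_+\mathcal Z$ and $\mathcal C=\partial_-\mathcal S$ for each of its certificates. Each of its nodes lies on a $\mathcal D$-to-$\mathcal T$ path.*

*Remark 2.* Taking the certificates $(\mathcal Z^\circ,\mathcal Z^\circ)$, $(\mathcal W,\mathcal W)$ and $(\mathcal S^\circ,\mathcal Z^\circ)$ gives Theorems 6, 7 and 8 of [1]. In each of them, the first item is (2) and the second is Theorem 2(b). The third says that minimizing over the feasible placements with the properties in the second gives the same optima. This holds because every optimum has those properties.

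## V. Feedback Synthesis

Given a certificate, split $x$ into blocks $x_1,x_2,x_3$ indexed by $\mathcal S$, $\mathcal Z\setminus\mathcal S$ and $\mathcal V\setminus\mathcal Z$. In this section and in Appendix D, $A_{k\ell}$ denotes the corresponding block of $A$.

**Proposition 2.** *If $(\mathcal S,\mathcal Z)$ satisfies (2) and (4), then*
$$
\dot\xi=A_{21}x_1+A_{22}\xi,\qquad
Bu=-\begin{bmatrix}0\\0\\A_{31}x_1+A_{32}\xi\end{bmatrix} \tag{5}
$$
*defines a controller of the form (3), of order $|\mathcal Z|-|\mathcal S|$, that makes $z$ independent of $w$. If $\mathcal S=\mathcal Z$, it is a static law $u=-Gy$.*

Thus the controller simulates the effect of the first block on the second, and cancels what this effect and the first block send into the third.

## VI. Numerical Example

**Example 1.** Take four layers $\mathcal L_0,\dots,\mathcal L_3$ with $2,3,1,3$ nodes, and all edges from each layer to the next. Let $\mathcal D=\mathcal L_0$ and $\mathcal T=\mathcal L_3$. A node set meets every $\mathcal D$-to-$\mathcal T$ path exactly when it contains a whole layer. Hence $\mathcal B=\mathcal L_2$ is optimal for the DDPSF, with cost $1$.

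For the other two problems, both $\mathcal B$ and $\mathcal C$ must contain a layer. Under Assumption 1, a cost of at most $3$ leaves two possibilities.

1. Both sets contain $\mathcal L_2$, and there is at most one further node. A path avoiding that node violates condition (b) for both problems.
2. $\mathcal C=\mathcal L_0$ and $\mathcal B=\mathcal L_2$. This is feasible for the DDPDF but not for the DDPOF.

The DDPDF optimum is therefore $3$, and its certificate $(\mathcal L_0,\mathcal L_0\cup\mathcal L_1)$ gives a controller of order $3$. The DDPOF optimum is $4$, attained by $\mathcal C=\mathcal L_1$ and $\mathcal B=\mathcal L_2$. In particular, inputs and outputs cannot in general be chosen by two independent minimum cuts.

## VII. Conclusion

The graphical conditions, the controller and the optimal placement all come from one nested pair of node sets. Static feedback is the case in which the two sets coincide. The conditions remain sufficient rather than necessary: for particular edge weights, cancellations can permit decoupling with fewer nodes.

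## Appendix A. Proofs of Section II

**Proof of Proposition 1.** Both recursions are monotone, so they stop, and their stopping conditions are the two inclusions (2). If the current set in the first recursion contains a controlled invariant $\mathcal Z$, no node of $\mathcal Z$ is deleted, because its out-neighbors lie in $\mathcal Z\cup\mathcal B$. If the current set in the second lies in a conditioned invariant $\mathcal S$, only out-neighbors of $\mathcal S\setminus\mathcal C$ are added, and these lie in $\mathcal S$. ∎

## Appendix B. Proofs of Section III

**Proof of Lemma 1.** (i)⇒(ii). A $\mathcal D$-to-$\mathcal T$ path starts in $\mathcal S\subseteq\mathcal Z$ and ends outside $\mathcal Z$. Let $\varepsilon_r$ be its first edge leaving $\mathcal S$, and $\varepsilon_s$ its first edge leaving $\mathcal Z$. Then $r\le s$, $\varepsilon_r\in\mathcal E_1$ and $\varepsilon_s\in\mathcal E_2$.

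(ii)⇒(i). Let $\mathcal S$ be the set of nodes reachable from $\mathcal D$ without using $\mathcal E_1$. Let $\mathcal U$ be the set of nodes from which $\mathcal T$ is reachable without using $\mathcal E_2$. Then $\mathcal D\subseteq\mathcal S$ and $\mathcal T\subseteq\mathcal U$. Every edge leaving $\mathcal S$ is in $\mathcal E_1$, and every edge leaving $\mathcal Z:=\mathcal V\setminus\mathcal U$ is in $\mathcal E_2$. It remains to show that $\mathcal S\cap\mathcal U=\emptyset$.

Otherwise, follow an $\mathcal E_1$-free path from $\mathcal D$ up to its first node $v$ in $\mathcal U$, and continue along an $\mathcal E_2$-free path from $v$ to $\mathcal T$. The second part lies in $\mathcal U$, so the two parts share only $v$ and form a path. On this path every $\mathcal E_2$-edge comes before $v$ and every $\mathcal E_1$-edge comes after $v$. This contradicts (ii). ∎

**Proof of Theorem 1.** Let $\mathcal E_{\mathcal C}$ be the set of edges with tail in $\mathcal C$, and $\mathcal E_{\mathcal B}$ the set of edges with head in $\mathcal B$.

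For the DDPDF, apply Lemma 1 with $\mathcal E_1=\mathcal E_{\mathcal C}$ and $\mathcal E_2=\mathcal E_{\mathcal B}$. Statement (i) says that a certificate exists, which is (a). Statement (ii) is (b), because the tail of $\varepsilon_r$ strictly precedes the head of $\varepsilon_s$ exactly when $r\le s$.

For the DDPOF, take $\mathcal E_1=\mathcal E_2=\mathcal E_{\mathcal C}\cap\mathcal E_{\mathcal B}$. A pair as in (i) can then be replaced by $(\mathcal Z,\mathcal Z)$, so (i) is (a). Again (ii) is (b).

The DDPSF is the same argument with $\mathcal C=\mathcal V$. Since $\mathcal D\cap\mathcal B=\emptyset$, a path from $\mathcal D$ meets $\mathcal B$ exactly when it has an edge in $\mathcal E_{\mathcal B}$.

In each case Proposition 2, proved independently in Appendix D, turns a certificate into a decoupling feedback of the required type. ∎

## Appendix C. Proofs of Section IV

**Proof of Lemma 2.** No infinite arc leaves a cut of finite capacity. The arcs $\sigma\to b_d\to d''$ and $t''\to\tau$ therefore force $\mathcal D\subseteq\mathcal Z\subseteq\mathcal V\setminus\mathcal T$. Where present, the arcs $\sigma\to d'$, $i'\to i''$ and $i''\to i'$ force $\mathcal D\subseteq\mathcal S$, $\mathcal S\subseteq\mathcal Z$ and $\mathcal Z\subseteq\mathcal S$, respectively. So the induced pair is admissible.

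Now fix an admissible pair. A cut inducing it is determined by the sides on which we put the auxiliary nodes $b_i$ and $c_i$. By admissibility, arcs touching no auxiliary node do not leave the cut. Every other arc touches exactly one auxiliary node, so we can minimize the contribution of each such node separately.

- If $i\in\partial_+\mathcal Z$, then $b_i$ costs $\infty$ outside the cut, and $1$ inside it, through the arc $b_i\to i''$. Any other $b_i$ can be placed at no cost: inside if $i\in\mathcal Z$, and outside if not.
- If $i\in\partial_-\mathcal S$, then $c_i$ costs $\infty$ inside the cut, and $1$ outside it, through the arc $i'\to c_i$. Any other $c_i$ can be placed at no cost: inside if $i\in\mathcal S$, and outside if not.

Hence the arcs leaving a cheapest cut are exactly the unit arcs just named. ∎

**Proof of Theorem 2.** Every admissible pair is a certificate for its *boundary placement* $(\partial_+\mathcal Z,\partial_-\mathcal S)$, which satisfies Assumption 1 by (4) and is thus feasible. Conversely, by (2), a feasible placement contains the boundary placement of each of its certificates. This proves the equalities in (b), and shows that the optimal cost is
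$$
\min_{(\mathcal S,\mathcal Z)\text{ admissible}}\bigl(|\partial_+\mathcal Z|+|\partial_-\mathcal S|\bigr).
$$
By Lemma 2, this number is the minimum cut capacity. A minimum cut is cheapest for the pair it induces, so it selects that pair's boundary placement, which is therefore optimal.

Removing from a placement a node that lies on no $\mathcal D$-to-$\mathcal T$ path preserves condition (b) of Theorem 1. An optimal placement thus has no such node.

Finally, for integer or infinite capacities and a finite minimum cut capacity $\kappa$, the Ford–Fulkerson algorithm finds a minimum cut with at most $\kappa+1$ graph searches [8]. Our networks have size $O(n+q)$. The admissible pair $(\mathcal D,\mathcal D)$ has disjoint in- and out-boundaries, so $\kappa\le n$. ∎

## Appendix D. Proofs of Section V

**Proof of Proposition 2.** The nonzero columns of $A_{21}$ and $A_{31}$ are indexed by nodes of $\partial_-\mathcal S\subseteq\mathcal C$. Hence $A_{21}x_1$ and $A_{31}x_1$ are linear functions of $y$. The nonzero rows of $A_{31}$ and $A_{32}$ are indexed by nodes of $\partial_+\mathcal Z\subseteq\mathcal B$. Hence the vector prescribed for $Bu$ lies in $\operatorname{Im}B$. So (5) has the form (3), with $\xi$ absent when $\mathcal S=\mathcal Z$.

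By (4), $w$ enters only the equation for $x_1$, and $z$ is a subvector of $x_3$. With $\eta=x_2-\xi$, equations (1) and (5) give
$$
\dot\eta=A_{22}\eta+A_{23}x_3,\qquad \dot x_3=A_{32}\eta+A_{33}x_3 .
$$
This system is autonomous, so $z$ does not depend on $w$. ∎
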